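# Exact Learning of Bounded-Gate Quantum Circuits from Clifford Angles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**The linear properties of a circuit with $d$ tunable RZ gates and a hidden Clifford layout can be learned from few samples, but they are hard to predict classically. That hardness is present even for a known circuit, which leaves a different question open: can the circuit be recovered by varying its angles? We prove that it can, for stabilizer inputs and any depth. From $\widetilde O(Nd^2)$ computational-basis samples of the $N$ qubits, all taken at Clifford angles, a polynomial-time classical algorithm builds a circuit with exactly the same output distribution at every real input. The algorithm uses three rounds of experiments, whereas two rounds require $2^{\Omega(\sqrt d)}$ samples. If only one observable is recorded, $\widetilde O(d^2+d/\epsilon)$ shots still give prediction error $\epsilon$ under every sign-symmetric input distribution, with no assumption on gradients. For general distributions, however, secret Clifford gates can lock the rotations at $\pi/4$. Learning from one observable is then cryptographically hard, even for a quantum learner that chooses its inputs.**

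## INTRODUCTION

Variational algorithms and digital quantum simulation often run one gate layout at many different rotation angles. Du, Hsieh and Tao [1] formalized the resulting learning problem. A device contains $d$ tunable RZ gates and $G-d$ Clifford gates in an unknown arrangement, and a learner must predict its mean values from incoherent measurements. They showed that polynomially many examples suffice, but that efficient classical prediction would imply $\mathsf{BQP}\subseteq\mathsf{P/poly}$. For uniform angles and mean squared gradient at most $C$, they gave a kernel predictor of cost $d^{O(C/\epsilon)}$. Later surrogates rely on small frequency entropy [2] or small bond dimension [3].

The hardness proof in Ref. [1] encodes a fixed BQP computation in the circuit. It therefore concerns the *evaluation* of the target, and it makes no use of the layout being hidden. Whether the target can be *identified* is a separate issue [4], and the status of quantum learners for this task is listed as unknown in Ref. [1]. This leads us to ask:

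> *Can a bounded-gate circuit be reconstructed efficiently by varying its angles and reading its output?*

Existing results give little reason to expect so. General algorithms for learning near-Clifford circuits and states have a cost exponential in the number of non-Clifford gates [5, 6]. Recent improvements require structured or typical instances and Bell measurements [7, 8]. Learning the output distribution of a universal circuit from samples is cryptographically hard [9].

We show that the answer depends on how much of the output is read. If every qubit is measured, the whole family can be reconstructed exactly in polynomial time, with any number of rotations. If one observable is measured, efficient learning remains possible for sign-symmetric input distributions, but it is cryptographically hard in general.

## RESULTS

**Problem setup.**— We consider the states
$$
\rho(\boldsymbol x)=U(\boldsymbol x)|0^N\rangle\langle 0^N|U(\boldsymbol x)^\dagger,\qquad \boldsymbol x\in[-\pi,\pi]^d ,
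$$
and their mean values $f(\boldsymbol x,O)=\mathrm{Tr}(\rho(\boldsymbol x)O)$. The circuit consists of Clifford gates and the gates $\mathrm{RZ}(x_j)=e^{-ix_jZ/2}$, with each angle used once. We call this a *Clifford+RZ circuit*. The Clifford gates, the positions of the rotations and their order are all unknown. This covers unknown pure stabilizer inputs and rotations about arbitrary Pauli strings. Angles are taken modulo $2\pi$, and the multiples of $\pi/2$ are called *Clifford angles*.

In one *shot*, the learner chooses $\boldsymbol x$ and the device runs once. We distinguish three readouts.

- **Fixed readout:** all qubits are measured in the computational basis.
- **Pauli readout:** each qubit is measured in an $X$, $Y$ or $Z$ basis chosen by the learner.
- **Single-observable readout:** the learner receives only the $\pm1$ outcome of one Pauli observable $P$.

A *round* is a batch of shots whose inputs and bases are fixed before any of its outcomes is seen. The hypothesis is again a Clifford+RZ circuit, possibly with ancillas.

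**Exact learning from the full measurement record.**— Our main result is proved in Supplementary Material (SM) B and C.

**Theorem 1 (informal).** *With fixed readout, $\widetilde O(Nd^2)$ shots at Clifford angles, in three rounds, suffice to construct a circuit whose output distribution equals that of the device for every $\boldsymbol x$. With Pauli readout, $\widetilde O(N^2+Nd^2)$ shots suffice to construct a circuit that prepares $\rho(\boldsymbol x)$ for every $\boldsymbol x$. Both algorithms run in classical polynomial time. With fixed readout and only two rounds, $2^{\Omega(\sqrt d)}$ shots are necessary.*

The costs do not depend on $G$, on an accuracy parameter or on an input distribution. Every training experiment is a stabilizer experiment, yet the hypothesis is exact at the angles where the device performs universal quantum computation. In particular, one can learn to sample from any Clifford+T circuit whose T gates can be individually replaced by powers of S.

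**Corollary 1.** *(i) After training with Pauli readout, a quantum learner predicts $f(\boldsymbol x,O)$ with mean squared error $\epsilon$ from $O(B^2/\epsilon)$ runs of the hypothesis. This holds for every $\boldsymbol x$ and every sum $O=\sum_iO_i$ of local or Pauli terms with $\sum_i\|O_i\|\le B$. (ii) Whether two given Clifford+RZ circuits have the same computational-basis output distribution at all angles is decidable in deterministic polynomial time.*

No polynomial-size classical predictor has guarantee (i) unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$ [1]. With chosen inputs and full readout, evaluation is thus the only source of hardness.

**Learning from a single observable.**— Call an input distribution *sign-symmetric* if it is invariant under $x_j\mapsto-x_j$ for each $j$ separately. Examples include the uniform distribution and independent centered Gaussians. The next theorem is proved in SM D.

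**Theorem 2 (informal).** *(a) Let $\mathbb D$ be sign-symmetric or supported on Clifford angles. With single-observable readout, $\widetilde O(d^2+d/\epsilon)$ shots and classical polynomial time suffice to construct a circuit whose mean value $h$ satisfies $\mathbb E_{\boldsymbol x\sim\mathbb D}|h(\boldsymbol x)-f(\boldsymbol x,P)|^2\le\epsilon$. (b) If values of $f(\cdot,P)$ are available to $O(d^3)$ bits, a circuit with $h=f(\cdot,P)$ everywhere can be found in polynomial time.*

No gradient bound is needed, and the target may contain exponentially many trigonometric monomials. When the gradient bound of Ref. [1] does hold, the hypothesis also yields a classical predictor of cost $2^{O(C/\epsilon)}\mathrm{poly}(N,d,1/\epsilon)$.

**Locking the tunable gates.**— One might expect Theorem 2(a) to extend to all distributions, since the learner controls every non-Clifford gate. The following theorem, proved in SM E, rules this out.

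**Theorem 3 (informal).** *Assume that quantum-secure one-way functions exist. Let some angles be uniform in $\{0,\pi\}$ and let the others equal $\pi/4$. There are Clifford+RZ circuits for which no polynomial-time quantum learner with single-observable readout predicts $f(\boldsymbol x,Z_1)$ noticeably better than the constant $0$ under this distribution. The learner may choose arbitrary training inputs adaptively.*

Theorem 1 learns these same circuits exactly. The difference lies entirely in the qubits that are left unread.

## DISCUSSION

We have separated the cost of identifying a bounded-gate circuit from the cost of evaluating it. Our algorithms need more control than the kernel method of Ref. [1]: they choose their inputs, and they assume a noiseless device with a stabilizer input. In return, they need no smoothness assumption, and with full readout they are exact on the whole parameter space.

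Three questions remain open. The first is the cost of exact learning when only a few qubits are unread. The second is the optimal number of shots in Theorem 1. The third is what survives under noise, unknown angle offsets, or angles shared by several gates.

## METHODS

**Proof sketch of Theorem 1.** The trigonometric monomials of $\rho(\boldsymbol x)$ are the elements of one stabilizer group that avoid the letter $Z$ on $d$ auxiliary qubits. Experiments at Clifford angles reveal subgroups of this group. The difficulty is that a needed element may appear at only an exponentially small fraction of the settings. The first round finds a reference setting in which the group is described by a graph with loops, and the second learns the graph. The elements still missing are generated by induced paths of the graph, which the third round measures.

**Proof sketch of Theorem 2.** A randomly rounded input exposes a missing monomial with probability equal to the current prediction error. Each such monomial enlarges a group of rank at most $d+1$.

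**Proof sketch of Theorem 3.** We implement each CCZ gate by many $\pi/4$ rotations on a secretly permuted Reed–Muller code, with secret directions of rotation. A second layer of such gadgets cancels the signal whenever an error flag is raised. Changing the locked angles then multiplies the mean value by a known factor, up to a negligible error.

---

# Supplementary Material

## SM A: Preliminary and literature review

### 1. A stabilizer group for the whole family

Replace each gate $\mathrm{RZ}(x_j)$ by a CNOT from its wire to a fresh *angle qubit* $j$ prepared in $|1\rangle$. This produces a pure stabilizer state on $N+d$ qubits. Let $\mathcal S$ be its stabilizer group, and write its elements as
$$
s=\mathrm{sgn}(s)\,P_s\otimes s_1\otimes\cdots\otimes s_d ,
$$
where $P_s$ is a Pauli string on the output qubits.

Let $\Phi_s(\boldsymbol x)$ be the product over $j$ of $1$, $\cos x_j$, $\sin x_j$ or $0$, according as $s_j$ is $I$, $X$, $Y$ or $Z$. We call $s$ *visible* if no $s_j$ equals $Z$. Define $b(s),c(s)\in\mathbb F_2^d$ by setting $b_j(s)=1$ iff $s_j\in\{X,Y\}$, and $c_j(s)=1$ iff $s_j\in\{Y,Z\}$.

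Put $|\phi_x\rangle=e^{-ix/2}|0\rangle+e^{ix/2}|1\rangle$, so that $|\phi_x\rangle\langle\phi_x|=I+\cos x\,X+\sin x\,Y$. For a subgroup $\mathcal H\le\mathcal S$, define the mixed stabilizer state $\tau_{\mathcal H}=2^{-N-d}\sum_{s\in\mathcal H}s$. With $|\phi_{\boldsymbol x}\rangle=\bigotimes_j|\phi_{x_j}\rangle$, set
$$
\rho_{\mathcal H}(\boldsymbol x)=\langle\phi_{\boldsymbol x}|\tau_{\mathcal H}|\phi_{\boldsymbol x}\rangle
=2^{-N}\sum_{s\in\mathcal H}\mathrm{sgn}(s)\,\Phi_s(\boldsymbol x)\,P_s. \tag{A1}
$$

**Lemma 1.**

1. *$\rho(\boldsymbol x)=\rho_{\mathcal S}(\boldsymbol x)$.*
2. *For each $j$, the group $\mathcal S$ contains an element $\pm A_j\otimes Z_jX^{u_j}$, where $A_j$ is an output Pauli string and $u_j\in\mathbb F_2^d$ is supported on rotations executed after $j$.*
3. *An element $s\in\mathcal S$ is determined by $P_s$ and $c(s)$. The only visible element with $P_s=I$ is the identity.*

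*Proof.* (1) Contracting angle qubit $j$ with $\langle\phi_{x_j}|$ multiplies the wire values $0$ and $1$ by $e^{-ix_j/2}$ and $e^{ix_j/2}$. This restores the rotation.

(2) Just after the CNOT from wire $q$ to angle qubit $j$, the operator $-Z_qZ_j$ is a stabilizer. Propagate it to the end of the circuit. Each later angle qubit is touched once, as a CNOT target, and so acquires $I$ or $X$.

(3) Commutation with the element in (2) gives
$$
b_j(s)=\langle A_j,P_s\rangle+u_j\cdot c(s),
$$
where the bracket is $1$ for anticommuting strings and $0$ otherwise. Hence $P_s$ and $c(s)$ determine all letters of $s$. They also determine its sign, because $-I\notin\mathcal S$. If $P_s=I$ and $s\ne I$, take the last executed $j$ with $s_j\neq I$. The displayed identity gives $b_j(s)=0$, so $s_j=Z$. ∎

### 2. From a subgroup to a circuit

**Lemma 2.** *Given generators of any $\mathcal H\le\mathcal S$, one can construct in polynomial time a Clifford+RZ circuit on at most $2(N+d)$ qubits whose first $N$ qubits end in the state $\rho_{\mathcal H}(\boldsymbol x)$.*

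*Proof.* We build an order of the angles from the back. Let $J$ be the set already placed. Search for $j\notin J$ and a Pauli string $K_j$, supported on the outputs and on $J$, such that $Z_jK_j$ commutes with $\mathcal H$. For each $j$ this is a linear system over $\mathbb F_2$. By Lemma 1(2), it is solvable for the index outside $J$ that the device executes last. Place any successful $j$ in front of $J$ and repeat.

Prepare a purification of $\tau_{\mathcal H}$ with Clifford gates [13], and process the angle qubits in the order just found. On qubit $j$, apply $X\,\mathrm{RZ}(x_j)X=\mathrm{RZ}(-x_j)$ and then a Hadamard gate. Apply $K_j$ controlled on that qubit, and do not use the qubit again. If the current state is $\tau$, the remaining qubits are left in
$$
\tfrac12\langle\phi_{x_j}|\tau|\phi_{x_j}\rangle+\tfrac12\langle\phi_{x_j}|Z_jK_j\,\tau\,Z_jK_j|\phi_{x_j}\rangle .
$$
When $\tau$ commutes with $Z_jK_j$, this equals $\langle\phi_{x_j}|\tau|\phi_{x_j}\rangle$. All these commutation relations hold initially. Those for later indices $i$ persist, because $Z_iK_i$ acts trivially on $j$. The final state is therefore (A1). ∎

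### 3. Literature review

**Predicting tunable circuits.** Refs. [1–3] produce classical predictors and allow more general inputs or fixed gates than we do. Their efficiency depends on a complexity measure of the target function. Ref. [2] also uses coherent access to the circuit and its inverse. Our algorithms output a circuit and have polynomial cost on the whole class defined above. The distinction between identification and evaluation is studied for other concept classes in Ref. [4].

**Learning non-Clifford circuits.** Refs. [5–9] treat circuits whose gates cannot be altered. To our knowledge, Theorem 1 is the first polynomial-time reconstruction of arbitrary Clifford+RZ families. Ref. [10] studies equality of known parametrized Clifford diagrams as linear maps. Corollary 1(ii) concerns the coarser relation of equal measurement statistics.

**Techniques taken from earlier work.** Extracting the parameters from a Clifford circuit, as in Lemma 1, is standard [10]. Lemma 2 adapts generalized flow and its greedy construction [11, 12]. The graph form in Lemma 4 is the graphic presentation of an isotropic system [14], and reading neighborhoods through local basis choices appears in graph-state learning [15]. The additional difficulty here is that the letter $Z$ cannot be observed on an angle qubit.

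Theorem 2 combines the stabilizer description with the closure algorithm [16], the reduction of second moments to Clifford angles [17], and the isolation lemma [18]. Theorem 3 uses the Reed–Muller realization of CCZ by T gates [19] and the secret permutations of trap codes [20]. Making queries useless by authentication goes back to Angluin and Kharitonov [21]. In our setting, the learner can also tamper with the gates that perform the check.

## SM B: Exact learning in three rounds (Proof of Theorem 1, upper bound)

**Theorem B.1.** *Let $d\ge1$ and $0<\delta<1$. There are three-round classical algorithms, running in time $\mathrm{poly}(N,d,\log(1/\delta))$ and using only Clifford angles, that output a Clifford+RZ circuit on at most $2(N+d)$ qubits. With probability at least $1-\delta$, the following holds for all $\boldsymbol x$ simultaneously.*

- *With $O(d^2(N+\log(d/\delta)))$ shots of fixed readout, the first $N$ qubits have the same computational-basis distribution as $\rho(\boldsymbol x)$.*
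- *With $O((N+d^2)(N+\log(d/\delta)))$ shots of Pauli readout, the first $N$ qubits are in the state $\rho(\boldsymbol x)$.*

We treat the two cases together. For Pauli readout, the set $V$ of *sites* consists of all output and angle qubits, and $\mathcal S_0=\mathcal S$. For fixed readout, $V$ consists of the angle qubits, and $\mathcal S_0$ is the subgroup with $P_s\in\{I,Z\}^{\otimes N}$.

Let $\mathcal V$ be the group generated by the visible elements of $\mathcal S_0$. By (A1) and Lemma 2, it suffices to find $\mathcal V$. Restricting $\mathcal S_0$ to $V$ and dropping signs gives an $\mathbb F_2$-space $M$ of Pauli strings. Let $\mathcal K$ be the kernel of this restriction.

A *setting* $\beta$ assigns a letter in $\{X,Y\}$ to each angle site and a letter in $\{X,Y,Z\}$ to each output site. Define
$$
\mathcal S_\beta=\{s\in\mathcal S_0:\ s_v\in\{I,\beta_v\}\text{ for all }v\in V\},
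$$
and let $M_\beta$ be its restriction. Note that $\mathcal K\le\mathcal S_\beta\le\mathcal V$. Let $\boldsymbol x^\beta$ have entry $0$ where $\beta_j=X$ and entry $\pi/2$ where $\beta_j=Y$.

The proof uses three lemmas, which are established in the subsections below.

**Lemma 3 (probes).** *Except with probability $\delta'$, one learns $|\mathcal S_\beta|$ from $N+1+\lceil\log_2(1/\delta')\rceil$ shots, and generators of $\mathcal S_\beta$ from $d$ further shots. All inputs and bases depend only on $\beta$.*

We call the first part a *short probe* and the whole procedure a *probe*.

**Lemma 4 (graph form).** *From $M_\beta$ for the all-$X$ setting, one can compute a setting $\alpha$ for which $M=\{m^S:S\subseteq V\}$, where, up to phases,*
$$
(m^S)_v=\bar\alpha_v^{\,[v\in S]}\ \alpha_v^{\,(\Gamma\mathbf 1_S)_v}. \tag{B1}
$$
*Here $\bar\alpha_v\notin\{I,\alpha_v\}$, and $\{\alpha_j,\bar\alpha_j\}=\{X,Y\}$ on angle sites. The unknown matrix $\Gamma$ is symmetric over $\mathbb F_2$, with zero diagonal on output sites.*

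View $\Gamma$ as a graph, with a loop at $v$ when $\Gamma_{vv}=1$. Call $S$ *admissible* if $(\Gamma\mathbf 1_S)_j=0$ for every angle site $j\in S$. By (B1), $m^S$ is the restriction of a visible element exactly when $S$ is admissible. This condition is not linear in $S$, but the admissible sets have an explicit span.

**Lemma 5 (span).** *From $\Gamma$, one can efficiently compute at most $|V|$ admissible sets which, together with the loopless singletons, span every admissible set over $\mathbb F_2$.*

*Proof of Theorem B.1.* **Round 1.** Probe the all-$X$ setting. This yields $\mathcal K$ and $\alpha$.

**Round 2.** Probe every setting that differs from $\alpha$ at one site. Also run a short probe at every setting that differs from $\alpha$ at exactly two angle sites.

If $\beta$ agrees with $\alpha$ outside $S$, then $M_\beta$ can contain $m^{S'}$ only for $S'\subseteq S$. The one-site probes therefore reveal which sites have loops. They also reveal $m^{\{v\}}$ for every loopless $v$, and hence $\bar\alpha_v$ and column $v$ of $\Gamma$.

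If $i$ and $j$ both have loops, then $m^{\{i\}}$ and $m^{\{j\}}$ each have a $Z$ on an angle site. By (B1), $m^{\{i,j\}}$ belongs to the two-site setting exactly when $\Gamma_{ij}=1$. For that setting, $\Gamma_{ij}=1$ is thus equivalent to $|\mathcal S_\beta|>|\mathcal K|$. All of $\Gamma$ is now known.

**Round 3.** For each set $S$ supplied by Lemma 5, probe a setting that agrees with the non-identity letters of $m^S$. Such a setting exists because $S$ is admissible.

Let $\mathcal H$ be generated by the results of all probes. Then $\mathcal K\le\mathcal H\le\mathcal V$. By Lemma 5, the restriction of $\mathcal H$ contains the restriction of every visible element of $\mathcal S_0$. Hence $\mathcal H=\mathcal V$, and Lemma 2 gives the hypothesis.

There are at most $1+3|V|$ probes and $\binom d2$ short probes. Taking $\delta'$ to be $\delta$ divided by their total number gives the stated costs. ∎

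*Proof of Corollary 1.* For (i), choose $O_i$ with probability proportional to $\|O_i\|$, measure it on the hypothesis, and rescale. This is an unbiased estimator bounded by $B$.

For (ii), distinct trigonometric monomials are linearly independent. By (A1), the family of output distributions therefore determines $\mathcal V$, and conversely. For a known circuit, each probe can be replaced by Gaussian elimination on $\mathcal S$. We can thus compute and compare the two groups deterministically. ∎

### 1. Probing a setting (Proof of Lemma 3)

For $a\in\mathbb F_2^N$, let $P^a$ be the product of the measured single-qubit Paulis on the support of $a$. For $t\in\{0,1\}^d$, (A1) gives
$$
f(\boldsymbol x^\beta+\pi t,P^a)=\sum_{s\in\mathcal S_\beta:\,P_s=P^a}\mathrm{sgn}(s)(-1)^{t\cdot b(s)} .
$$
The map $s\mapsto a$ is a homomorphism on $\mathcal S_\beta$, and it is injective by Lemma 1(3). Parities in its image are therefore deterministic, and all other parities are unbiased. The outcome is uniform on the affine subspace cut out by the deterministic parities.

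At $t=0$, a collection of $N+1+k$ samples fails to span this affine subspace with probability at most $2^{-k}$, by a union bound over linear functionals. The span gives the image of $\mathcal S_\beta$ and the sign of each element. One shot at the $j$-th unit vector $t$ then gives $b_j(s)$ for all $s$ at once. Finally, $s_j=\beta_j^{\,b_j(s)}$. ∎

### 2. Finding a reference setting (Proof of Lemma 4)

We first show that the strings in $M$ commute and that $\dim M=|V|$. This is immediate for Pauli readout. For fixed readout, the output parts commute, so the restrictions commute too. Let $k$ be the rank of the map sending $s\in\mathcal S$ to the $X$-part of $P_s$. Then $\dim\mathcal S_0=N+d-k$.

Because the state is pure, $Z^a\otimes I$ lies in $\pm\mathcal S$ exactly when it commutes with $\mathcal S$. Hence $\dim\mathcal K=N-k$, and $\dim M=d$.

For the all-$X$ setting, $M_\beta$ is a binary linear code on $V$. Row reduction gives a set $J$ and a basis $\{g^v\}_{v\in J}$ such that, within $J$, the string $g^v$ is supported only on $v$. Let $\alpha$ equal $Y$ on $J$ and $X$ elsewhere. Any $m\in M_\alpha$ commutes with each $g^v$, which forces $m_v=I$ on $J$. Thus $m$ belongs to $M_\beta$ and vanishes on $J$, so it is trivial.

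It follows that $m\mapsto\{v:m_v\notin\{I,\alpha_v\}\}$ is a linear bijection from $M$ to $\mathbb F_2^V$. Write $m^S$ for its inverse. On an output site, put $\bar\alpha_v=(m^{\{v\}})_v$. Equation (B1) for singletons now defines $\Gamma$, and it extends to all $S$ by linearity. Commutation of $m^{\{v\}}$ and $m^{\{w\}}$ gives $\Gamma_{vw}=\Gamma_{wv}$. ∎

### 3. The span of the admissible sets (Proof of Lemma 5)

Call a site a *terminal* if it has a loop or is an output site. In each connected component containing a terminal, choose one as root, preferring an output site.

For every other terminal $t$, follow a shortest path to the root and stop at the next terminal $t'$. Let $S_t$ be the vertex set of this segment. Apart from loops at its ends, it induces a path. Each interior vertex has no loop and two neighbors in $S_t$. Each endpoint that is an angle site has a loop and one neighbor. Thus $S_t$ is admissible.

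Let $W$ be the span of the sets $S_t$ and the loopless singletons. It contains $\{t,t'\}$, and $t'$ is closer to the root than $t$. By induction, $W$ contains the pair formed by the root and any other terminal in its component. If the root is an output site, $W$ also contains the root as a singleton. Hence $W$ contains every set with an even number of looped vertices in each component that has no output site.

Now let $S$ be admissible, and let $D$ be a component without an output site. Since $\Gamma$ is symmetric,
$$
0=\sum_{j\in S\cap D}(\Gamma\mathbf 1_S)_j=\sum_{i,j\in S\cap D}\Gamma_{ij}=\sum_{j\in S\cap D}\Gamma_{jj}\pmod 2 .
$$
Therefore $S\in W$. ∎

## SM C: Two rounds do not suffice (Proof of Theorem 1, lower bound)

**Theorem C.1.** *Let $\nu\ge2$ and $N=d=2\nu^2$. Consider a two-round learner with fixed readout, at most $Q$ shots and arbitrary real inputs. On some Clifford+RZ circuit, its probability of exact reconstruction is at most $\frac12+Q(\nu2^{-\nu/2}+2^{-\nu})$.*

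*Proof.* **The blocks.** Divide the qubits into $2\nu$ blocks of size $\nu$. For secret uniform bits $a_j$, prepare qubit $j$ in $S^{a_j}\mathrm{RZ}(x_j)|+\rangle$, where $S$ is the phase gate. Its Bloch vector is $(\cos\theta_j,\sin\theta_j,0)$, with $\theta_j=x_j+a_j\pi/2$. In each block, apply a Clifford gate with
$$
X^{\otimes\nu}\mapsto X_1,\qquad Y_1\mapsto Y_1,\qquad Y_1Y_j\mapsto Z_j\quad(j\ge2).
$$
Call the first qubit *logical*, and call the measured values of the others the *syndrome*.

The product of $X^{\otimes\nu}$ with a nonempty string of $Y$'s contains a $Z$, so it has mean zero. The joint state of the logical qubit and the syndrome therefore has only one Pauli term whose logical letter is $X$ or $Z$, namely
$$
2^{-\nu}\Big(\prod_j\cos\theta_j\Big)X\otimes I. \tag{C1}
$$
In particular, the logical qubit has $\langle Z\rangle=0$ conditional on every syndrome.

**The outer measurement.** Group the blocks into $\nu$ pairs. A secret uniform bit decides which block of pair $i$ is called $p_i$ and which is called $q_i$. Let $\Gamma$ consist of the chain $p_1,\dots,p_\nu$, loops at its two ends, and the edges $p_iq_i$. Define $m^S$ by (B1), with $\alpha_v=Y$ and $\bar\alpha_v=X$.

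The strings $m^{\{v\}}$ are independent and commute, so a Clifford gate followed by fixed readout measures them on the logical qubits. Flip the outcome for $p_1$ according to a final secret uniform bit $\zeta$.

Suppose that $m^S$ has no letter $Z$ and $p_1\in S$. Whenever $p_i\in S$, admissibility forces $q_i\notin S$. It then forces $p_2,p_3,\dots$ to lie in $S$ in turn. Thus $m^S=\prod_iX_{p_i}Y_{q_i}$. Conditional on the syndromes, the two values of $\zeta$ consequently give outcome distributions at total variation distance
$$
\prod_{i=1}^{\nu}\big|\langle X_{p_i}\rangle\langle Y_{q_i}\rangle\big|. \tag{C2}
$$
This equals $1$ when $\theta_j=0$ on the $p$-blocks and $\theta_j=\pi/2$ on the $q$-blocks. An exact hypothesis, together with the other secrets, therefore determines $\zeta$.

**The first round.** Its inputs are independent of $a$, so $\mathbb E_a|\prod_j\cos\theta_j|\le2^{-\nu/2}$ in each block. Dephasing all logical qubits in the $Y$ basis removes the terms (C1). This changes a shot by at most $\nu2^{-\nu/2}$ in expected trace distance. After dephasing, every nontrivial $m^S$ has conditional mean zero. We may therefore replace all outer outcomes of this round by uniform bits, at total cost $Q\nu2^{-\nu/2}$.

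**The second round.** In the modified experiment, its inputs, syndromes and conditional logical states are independent of the naming bits and of $\zeta$. By Cauchy–Schwarz, averaging one factor of (C2) over its naming bit gives at most $1/2$. The two values of $\zeta$ hence give transcripts at distance at most $Q2^{-\nu}$, even if the other secrets are revealed afterwards. The bound follows on average over the secrets, and so for some circuit. ∎

## SM D: Learning from a single observable (Proof of Theorem 2)

**Theorem D.1.** *Let $P\ne I$ be a Pauli observable, let $f=f(\cdot,P)$, and let $0<\epsilon,\delta<1$. Classical polynomial-time algorithms achieve the following with probability at least $1-\delta$.*

*(a) Let $\mathbb D$ be sign-symmetric or supported on Clifford angles, and put $n=\lceil(2d+2+8\ln(2/\delta))/\epsilon\rceil$. From $n$ unlabeled draws from $\mathbb D$ and $d(d+1)+n\lceil\log_2(4n/\delta)\rceil$ shots, one obtains a Clifford+RZ circuit whose mean value $h$ satisfies $\mathbb E_{\mathbb D}|h-f|^2\le\epsilon$.*

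*(b) From $O(d^3\log(2d/\delta))$ values of $f$, each accurate to $O(d^3)$ bits, one obtains such a circuit with $h=f$.*

*Proof.* Let $\mathcal P$ be the set of visible $s\in\mathcal S$ with $P_s=P$. Say that $s\in\mathcal P$ is *exposed* by $\beta\in\{X,Y\}^d$ if $s_j\in\{I,\beta_j\}$ for all $j$. By Lemma 1(3), a setting exposes at most one element.

If it exposes none, then $f(\boldsymbol x^\beta)=0$. If it exposes $s$, then $f(\boldsymbol x^\beta)=\mathrm{sgn}(s)$, and adding $\pi$ to $x_j$ multiplies this value by $(-1)^{b_j(s)}$. Thus $d$ further shots determine $s$.

Both algorithms maintain the group $\mathcal H$ generated by the elements found so far. By Lemma 1(3), its rank is at most $d+1$. They output the circuit of Lemma 2, for which
$$
f-h=\sum_{s\in\mathcal P\setminus\mathcal H}\mathrm{sgn}(s)\,\Phi_s. \tag{D1}
$$

**(a)** Distinct elements of $\mathcal P$ have distinct vectors $c(s)$, and negating $x_j$ multiplies $\Phi_s$ by $(-1)^{c_j(s)}$. The terms of (D1) are therefore orthogonal under a sign-symmetric distribution. They are also orthogonal under a distribution on Clifford angles, since at most one is nonzero at each point. In both cases,
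$$
\mathbb E_{\mathbb D}|f-h|^2=\sum_{s\in\mathcal P\setminus\mathcal H}\mathbb E_{\mathbb D}\,\Phi_s^2. \tag{D2}
$$

Draw $\boldsymbol x\sim\mathbb D$. Independently for each $j$, put $\beta_j=Y$ with probability $\sin^2x_j$, and $\beta_j=X$ otherwise. Given $\boldsymbol x$, this exposes $s$ with probability $\Phi_s(\boldsymbol x)^2$. Hence (D2) is exactly the probability of exposing an element outside $\mathcal H$.

Repeat this draw $n$ times. Each time, take $\lceil\log_2(4n/\delta)\rceil$ shots at $\boldsymbol x^\beta$, and declare an exposure if they all agree. All $n$ decisions are correct except with probability $\delta/2$. After an exposure, use linear algebra to check whether $\mathcal H$ already contains an element exposed by $\beta$. If not, determine the element and add it. This happens at most $d+1$ times.

Consider the process with correct decisions. The error (D2) never increases. If it ends above $\epsilon$, every draw had conditional probability above $\epsilon$ of enlarging $\mathcal H$. By the Chernoff bound, this event has probability at most
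$$
\Pr[\mathrm{Bin}(n,\epsilon)\le d+1]\le e^{-n\epsilon/8}\le\delta/2 .
$$

**(b)** If $s\in\mathcal P$ and $c(s)$ lies in the affine hull of the vectors already found, then $s\in\mathcal H$ by Lemma 1(3). Describe this hull by at most $d$ equations $\ell(c)=\ell_0+u\cdot c=0$, using $\ell\equiv1$ when it is empty. A missing element violates one of them.

Let $\boldsymbol x^{u}$ be $\boldsymbol x$ with the entries in the support of $u$ negated. The function
$$
f_\ell(\boldsymbol x)=\tfrac12\big(f(\boldsymbol x)-(-1)^{\ell_0}f(\boldsymbol x^{u})\big)
$$
retains exactly the terms with $\ell(c(s))=1$.

Choose independent uniform weights $w_j\in\{1,\dots,2d\}$. The isolation lemma [18] states that a nonempty family of subsets of $[d]$ then has a unique member of minimum weight with probability at least $1/2$. Suppose that this holds for the retained vectors, with minimizer $c^*$ and weight $w^*$.

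Set $x_j=\eta^{w_j}$ with $\eta=2^{-d-4}$. The term for $c^*$ has modulus at least $(1-\eta^2/2)^d\eta^{w^*}\ge\frac34\eta^{w^*}$. The other terms total at most $2^d\eta^{w^*+1}=\eta^{w^*}/16$. Negating $x_j$ therefore changes the sign of $f_\ell$ exactly when $c^*_j=1$. Accuracy $\eta^{2d^2}/4$ suffices to read these signs.

The setting with $Y$ on $c^*$ and $X$ elsewhere exposes the missing element. We test every candidate at its setting, so a failed isolation cannot add an incorrect element. Try each equation $\lceil\log_2((d+1)/\delta)\rceil$ times, restart after each enlargement, and stop when none occurs. A union bound over the at most $d+1$ enlargements proves the claim. ∎

**Remark.** For uniform inputs with $\mathbb E\|\nabla f\|^2\le C$, the monomials of degree above $\Lambda$ have total squared norm at most $C/\Lambda$ [1, SM F]. The remaining monomials of $h$ can be listed by propagating $P$ backwards through the hypothesis and discarding each branch at its $(\Lambda+1)$-th split. At most $2^\Lambda$ branches survive. Taking $\Lambda=\lceil C/\epsilon\rceil$ gives a classical predictor with error at most $2\epsilon$.

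## SM E: Locking the rotations (Proof of Theorem 3)

**Theorem E.1.** *Assume that one-way functions secure against quantum polynomial time exist. For each $\nu$ there is a distribution over Clifford+RZ circuits of size $\mathrm{poly}(\nu)$ with the following property. Let $\mathbb D$ make the first $\nu$ angles uniform in $\{0,\pi\}$ and set the others to $\pi/4$. A polynomial-time quantum learner takes shots of $Z_1$ at adaptively chosen classical inputs. It then receives $\boldsymbol x\sim\mathbb D$ and outputs a prediction $h$ without further access to the device. Averaged over all randomness,*
$$
\mathbb E|h-f(\boldsymbol x,Z_1)|^2\ge1-\mathrm{negl}(\nu),
$$
*whereas the prediction $h=0$ has error $1$.*

The main step is an unconditional compilation result.

**Lemma 6 (locking).** *Let a circuit consist of Clifford gates, tunable gates $\mathrm{RZ}(w_i)$ and $L\ge1$ fixed CCZ gates. Let $g(\boldsymbol w)$ be the mean value of $Z$ on its output qubit. There is a random Clifford+RZ circuit, with $\mathrm{poly}(L,\nu)$ additional gates and additional angles $\pi/4+t_j$, whose mean value $f(\boldsymbol w,\boldsymbol t)$ of $Z_1$ satisfies*
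$$
f(\boldsymbol w,\boldsymbol 0)=g(\boldsymbol w),\qquad
\mathbb E\big|f(\boldsymbol w,\boldsymbol t)-\mu(\boldsymbol t)g(\boldsymbol w)\big|\le2^{-\nu}
$$
*for each $(\boldsymbol w,\boldsymbol t)$. The function $\mu$ takes values in $[-1,1]$, is efficiently computable, and depends on the circuit only through $L$.*

*Proof of Theorem E.1.* The assumption gives efficiently computable functions $F_K:\{0,1\}^\nu\to\{0,1\}$, indexed by a random key $K$, that no polynomial-time quantum algorithm with oracle access distinguishes from a random function [23, 24].

Apply $H\,\mathrm{RZ}(w_i)H$ to each of $\nu$ input qubits. Load $K$ with $X$ gates, and compute $F_K$ reversibly, writing each Toffoli gate with Hadamard gates and CCZ. Then
$$
g(\boldsymbol w)=\mathbb E_z(-1)^{F_K(z)},
$$
where the bits $z_i$ are independent with mean $\sin^2(w_i/2)$. Apply Lemma 6. On the support of $\mathbb D$, the target is $(-1)^{F_K(\boldsymbol w/\pi)}$.

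We simulate a shot as follows. Draw $z$, query $F_K(z)$, and multiply $(-1)^{F_K(z)}$ by an independent sign of mean $\mu(\boldsymbol t)$. The inputs chosen in the simulated experiment are independent of the randomness of Lemma 6. Couple the real and simulated experiments until their first differing answer. For $Q$ shots, they differ with probability at most $Q2^{-\nu}$. This also applies to a learner with quantum memory, since the law of its next message is determined by the classical transcript.

Clip $h$ to $[-1,1]$, which does not increase its error. The simulation is efficient, up to negligible rounding error, and uses $F_K$ only as an oracle. Replacing $F_K$ by a random function therefore changes the correlation between $h$ and the test label negligibly. For a random function, this correlation is at most $Q2^{-\nu}$, the probability that the test point was queried. Thus $\mathbb E[hf]\le\mathrm{negl}(\nu)$, and $\mathbb E|h-f|^2\ge1-2\mathbb E[hf]$ finishes the proof. ∎

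### 1. A secretly permuted Reed–Muller code

Fix $r\ge2$ and $k\in\{2,3\}$. Put $m=2^{kr}$ and $\kappa=2^{r-1}-1$. Split $kr$ Boolean variables into $k$ blocks of size $r$, and let $\chi_i$ be the product of the variables in block $i$. Let $\mathcal R$ be the space of Boolean polynomials of degree below $r$.

For $u\in\mathbb F_2^k$ and $p\in\mathcal R$, let $y\in\mathbb F_2^m$ list the values of $p+\sum_iu_i\chi_i$. A *key* consists of a uniformly random order of this list and of signs $\sigma\in\{\pm1\}^m$, uniform subject to $\prod_j\sigma_j=1$. For $t\in\mathbb R^m$, define
$$
\xi_u(t)=\mathbb E_{p\in\mathcal R}\exp\Big(i\sum_j\sigma_jt_j(-1)^{y_j}\Big),\qquad
\lambda(t)=\prod_j\cos t_j+\prod_j\sin t_j .
$$
Both have modulus at most $1$, and both equal $1$ at $t=0$.

**Lemma 7.** *(1) The Hamming weight satisfies $|y|\equiv2^{k-1}u_1\cdots u_k\pmod{2^k}$. (2) For each $t$, we have $\mathbb E_{\rm key}\max_u|\xi_u(t)-\lambda(t)|\le4\cdot2^{-\kappa/2}$.*

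*Proof.* (1) Write $y$ as a sum of distinct monomials $g_i$, and use the identity
$$
|y|=\sum_{I\ne\emptyset}(-2)^{|I|-1}\Big|\prod_{i\in I}g_i\Big| .
$$
Terms with $|I|>k$ are divisible by $2^k$. A term with $|I|=l<k$ is divisible by $2^{l-1+(k-l)r}$, and hence by $2^k$. For $|I|=k$, the product has odd weight only if it involves all $kr$ variables. This happens only for $\chi_1,\dots,\chi_k$.

(2) For $c\subseteq[m]$, put $\gamma_c=\prod_{j\in c}(i\sin t_j)\prod_{j\notin c}\cos t_j$ and $\sigma^c=\prod_{j\in c}\sigma_j$. Then $\sum_c|\gamma_c|^2=1$, and the exponential equals $\sum_c\gamma_c\sigma^c(-1)^{c\cdot y}$. Averaging over $p$ keeps only those $c$ in the permuted dual code $\mathcal R^\perp$. This dual is a Reed–Muller code of minimum distance $2^r$, and it contains the all-ones word [22]. Since $|y|$ is even and $4\mid m$, the terms $c=\emptyset$ and $c=[m]$ contribute $\lambda(t)$.

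We claim that any other fixed $c$ lies in the permuted dual with probability at most $2^{-\kappa}$. By complementation, assume that its weight $w$ is at most $m/2$. Let $n_w$ be the number of dual words of weight $w$. If $n_w>0$, then $w>\kappa$. A set of size $w-\kappa$ lies in at most one such word, since two would be at distance at most $2\kappa<2^r$. Hence $n_w\binom w\kappa\le\binom m{w-\kappa}$, and
$$
\frac{n_w}{\binom mw}\le\binom{m-w+\kappa}{\kappa}^{-1}\le2^{-\kappa}.
$$

For unconstrained signs, the characters $\sigma^c$ are orthogonal. The remaining terms therefore have second moment at most $2^{-\kappa}$. Conditioning on $\prod_j\sigma_j=1$ at most doubles it. Sum over the at most eight values of $u$ and take a square root. ∎

### 2. The locked circuit (Proof of Lemma 6)

Each gadget below has its own angles and an independent key. From the tunable angle $x_j=\pi/4+t_j$ we obtain a rotation by
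$$
\theta_j=\pi/4+\sigma_jt_j ,
$$
using $\mathrm{RZ}(\pi/2-x)\propto SX\,\mathrm{RZ}(x)X$ when $\sigma_j=-1$. Each $y_j$ is a nonempty parity of $u$ and the coefficients of $p$. A rotation about that parity is therefore one RZ gate conjugated by CNOTs.

**Gate gadgets.** Replace a CCZ gate on data bits $u$ as follows, with $k=3$. Prepare the coefficients of $p$ in uniform superposition, and apply
$$
\prod_j\exp\big(-i\theta_j(-1)^{y_j}/2\big).
$$
Then apply Hadamard gates to the coefficient qubits, which we now call *flags*. By Lemma 7(1), the constant parts of the angles contribute
$$
e^{-i\pi(m-2|y|)/8}=(-1)^{u_1u_2u_3}.
$$
On the branch where its flags are zero, the gadget thus acts as CCZ times the diagonal contraction $\xi_u(-t/2)$.

**Readout gadgets.** Add a new qubit, numbered $1$, in the state $|+\rangle$. Apply CZ between it and the original output bit $o$. For each flag $e$, add a bit $e'$ and a coefficient register for $k=2$, all in uniform superposition. With $u=(e,e')$, apply
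$$
\prod_j\exp\big(-i\theta_jZ_1(-1)^{y_j}/2\big).
$$
Finally, apply a Hadamard gate to qubit $1$ and measure $Z_1$.

These rotations are diagonal on the other qubits. For each of their basis states, qubit $1$ is rotated through some angle $\Theta$, and the mean outcome is $\mathrm{Re}\,e^{i\Theta}$. Lemma 7(1) gives $e^{i\pi(m-2|y|)/4}=(-1)^{ee'}$. Averaging over the coefficient registers yields
$$
f=\mathrm{Re}\ \mathbb E\Big[(-1)^o\prod_{\text{flags }e}(-1)^{ee'}\,\xi_{(e,e')}(t^{(e)})\Big]. \tag{E1}
$$
Here $t^{(e)}$ denotes the angle deviations in the gadget attached to that flag. The expectation is over the computational-basis law of $o$ and the flags, and over the independent uniform bits $e'$.

**Error bound.** For each gadget, let $\Delta$ be $\max_u|\xi_u-\lambda|$ at the argument where it is used. Replacing every $\xi$ in (E1) by $\lambda$ costs at most the sum of $\Delta$ over the readout gadgets. The average over the bits $e'$ then forces all flags to be zero. What remains is
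$$
\prod_e\lambda(t^{(e)})\cdot\langle\psi_0|Z_o|\psi_0\rangle ,
$$
where $|\psi_0\rangle$ is the unnormalized data state on the zero-flag branch.

In $|\psi_0\rangle$, replace each contraction $\xi_u(-t/2)$ by the scalar $\lambda(-t/2)$. This changes the vector by at most the sum of $\Delta$ over the gate gadgets, and the expectation by at most twice that sum. Therefore
$$
|f-\mu g|\le2\sum\Delta,\qquad
\mu=\prod_{\text{readout gadgets}}\lambda(t)\prod_{\text{gate gadgets}}\lambda(-t/2)^2 .
$$
At $\boldsymbol t=\boldsymbol0$, every $\Delta$ vanishes and $\mu=1$.

There are at most $L(1+8^r)$ gadgets. By Lemma 7(2), the expected error is at most $8L(1+8^r)2^{-\kappa/2}$. This is at most $2^{-\nu}$ for a suitable $2^r=O(\nu+\log L)$, for which the construction has polynomial size. ∎
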